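# A Short Proof of the Error Bound in Non-Parametric Manifold Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asta (2021) estimates spectrally truncated distances on a compact Riemannian manifold from a graph Laplacian, and bounds the loss by the spectral error of that Laplacian and the covering radius of the sample. We give a short proof of this bound whose only inputs from spectral geometry are Weyl's law and the Sobolev embedding. For the bound to be uniform in the sample size, one constant in its statement must be corrected. The two truncation levels are there related by $2|\hat\lambda_q|<|\hat\lambda_r|$. We prove the uniform bound with $2$ replaced by any $\kappa>4$, and show on the circle that it is false for every $1\le\kappa\le4$. Consistency of the estimator is unaffected.

## 1. Introduction

Observations recorded as vectors often lie on an unknown manifold $M$ of much smaller dimension. The distances that matter for inference are then those measured inside $M$, and they have to be estimated from the sample. The usual estimators measure shortest paths in a surrogate for $M$, such as a neighborhood graph (Bernstein et al., 2000) or a mesh (Arias-Castro and Chau, 2020).

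Asta (2021) starts instead from Connes' Distance Formula (Connes, 1989),

$$\operatorname{dist}_M(x,y)=\sup_{\|\nabla f\|_\infty\le1}|f(x)-f(y)|.\tag{1}$$

Restricting $f$ to the span of the first $q$ Laplace eigenfunctions gives a truncated distance (cf. Connes and van Suijlekom, 2021). Asta's estimator replaces the eigenfunctions by eigenvectors of a graph Laplacian with eigenvalues $\hat\lambda_i$. It computes gradients from the first $r\ge q$ eigenvectors, in the manner of Berry and Giannakis (2020). The main result of that paper, its Theorem 5, bounds the loss by a multiple of $r^4\operatorname{diam}_M^2(\sum_{\ell\ge r}\ell^{-N}+\epsilon+\delta)$. Here $\epsilon$ is the spectral error, $\delta$ is the covering radius, and $q$ is the largest index with $2|\hat\lambda_q|<|\hat\lambda_r|$.

That theorem is stated for a fixed sample size $n$, but it is applied as $n\to\infty$. If the implied constant may depend on $n$, the theorem holds with the printed cutoff and follows from Theorem 3(a) below. **With a constant independent of $n$, the printed statement is false** [Example 5]. Squaring a function can double its frequency, which multiplies the eigenvalue by four. The slip enters where an estimate of Wyman (2022, Corollary 1.4) about frequencies is quoted as an estimate about eigenvalues (Asta, 2021, Theorem 28). We prove the uniform bound, with the same right-hand side, when $2$ is replaced by any $\kappa>4$ [Theorem 3(b)]. The example shows that this range of $\kappa$ is optimal.

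The only earlier argument that we know is the original one. It runs through nineteen lemmas and quotes three theorems on eigenfunctions: a sup-norm bound, a gradient bound, and the decay of triple products. We keep its plan of matching eigenfunctions with eigenvectors and comparing squared gradients, but we need three lemmas and quote none of those theorems.

There are three savings. Firstly, we never compare discrete and continuous Fourier coefficients of products. A projection fixes its range, so it is enough to place a product near that range. This is the idea behind Lebesgue's lemma in approximation theory (cf. Sloan, 1995). Secondly, one Hessian bound replaces the estimates on third derivatives. Thirdly, we compare the two objective functions on a common unit sphere, which gives the upper and lower bounds together.

The decay of triple products is due to Wyman (2022), following estimates with larger cutoffs by Burq, Gérard and Tzvetkov (2005) and Lu, Sogge and Steinerberger (2019). Wyman uses Fourier integral operators. The shorter proof of Wyman, Xi and Zhang (2026, Lemma 3.1) starts from an oscillatory integral representation of spectral projectors. The Appendix proves the decay from Green's formula and Fourier inversion, by the standard device of dividing by an elliptic symbol (cf. Zworski, 2012).

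## 2. Conventions

Throughout, $M$ is a compact connected smooth Riemannian manifold without boundary, of dimension $d\ge1$. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on $M$ and, where these occur, on the parameters $\kappa,\gamma,N$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(M)$, and $\|h\|_{C^m}=\max_{j\le m}\|\nabla^jh\|_\infty$.

Vectors in $\mathbb R^n$ are regarded as functions on the sample $X=\{x_1,\dots,x_n\}\subset M$ and are multiplied pointwise. For functions on $X$ or on $M$, put

$$\|w\|_X=\max_j|w(x_j)|,\qquad \langle v,w\rangle_X=\frac{\operatorname{vol}_M}{n}\sum_jv(x_j)w(x_j).$$

The integers $q,r$ always satisfy $1\le q\le r<n$.

## 3. Background

### 3.1. Laplace–Beltrami Operator

The Laplace–Beltrami operator $\Delta$ determines lengths of gradients through the product rule:

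$$\Gamma f:=|\nabla f|^2=\tfrac12\Delta(f^2)-f\Delta f.\tag{2}$$

Fix a real orthonormal eigenbasis $e_0,e_1,\dots$, with $e_0=\operatorname{vol}_M^{-1/2}$ and eigenvalues $0=\lambda_0>\lambda_1\ge\lambda_2\ge\cdots$. The *frequencies* are $\mu_i=|\lambda_i|^{1/2}$. Let $V_r=\operatorname{span}(e_0,\dots,e_r)$, and let $P$ be the orthogonal projection onto $V_r$. We use two textbook facts (see Chavel, 1984; Taylor, 2011).

**Weyl's Law.** For $k\ge1$, we have $ck^{1/d}\le\mu_k\le Ck^{1/d}$.

**Sobolev Embedding.** If $s>m+d/2$, then $\|h\|_{C^m}\le C_{s,m}\|(1-\Delta)^{s/2}h\|_2$ for all smooth $h$.

**Definition 1.** The truncated distance $\operatorname{dist}_{M;q}(x,y)$ is the supremum in (1) restricted to $f\in V_q$.

The part of a product that is lost under $P$ is measured by

$$\tau_{q;r}=\sup\big\{\|fg-P(fg)\|_{C^2}\;:\;f,g\in V_q,\ \|f\|_2=\|g\|_2=1\big\}.\tag{3}$$

### 3.2. Distributions

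The *covering radius* of $X$ is $\delta=\max_{y\in M}\min_j\operatorname{dist}_M(y,x_j)$. Random points $X_1,X_2,\dots$ are *equidistributed* from a density $p$ if $\frac1n\sum_{j\le n}g(X_j)\to\int_Mpg$ almost surely for each smooth $g$. If $p>0$, testing against countably many bump functions shows that the sequence is almost surely dense. By compactness, the covering radius $\delta_n$ of its first $n$ terms then tends to $0$.

### 3.3. Laplacian Estimation

Let $L$ be a symmetric negative semidefinite $n\times n$ matrix, with eigenvalues $\hat\lambda_0\ge\hat\lambda_1\ge\cdots$ and eigenvectors $u_0,u_1,\dots$ orthonormal for $\langle\cdot,\cdot\rangle_X$. Let $\hat P$ be the orthogonal projection onto $\operatorname{span}(u_0,\dots,u_r)$. For a graph Laplacian, $\hat\lambda_0=0$ and we take $u_0=e_0$.

**Definition 2.** The spectral error of $L$ is

$$\epsilon=\epsilon_{L;r}=\max_{0\le i\le r}\max\big(|\hat\lambda_i-\lambda_i|,\ \|u_i-e_i\|_X\big).$$

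Errors of this kind are estimated for kernel graph Laplacians by Dunson, Wu and Wu (2021).

Two conventions of Asta (2021) need interpretation. The spectral sums there begin at $i=1$, but they are used to expand arbitrary functions, so we retain the index $0$. Dropping it from the projections would subtract from $|\nabla f|^2$ its mean. Also, eigenvector errors are there measured on all of $M$, with a supremum over extensions of $L$. We read this as referring to a chosen extension, since an extended eigenvector can be altered freely off $X$. Whichever extension is used, measuring the error only on $X$ can only decrease it.

## 4. Distance Estimator

In analogy with (2), put $\hat\Gamma v=\frac12L\hat P(v^2)-\hat P(v\,Lv)$. Asta's estimator is

$$\hat d_{L;q;r}(x_a,x_b)=\sup_{0\ne v\in\operatorname{span}(u_1,\dots,u_q)}\frac{|v(x_a)-v(x_b)|}{\|\hat\Gamma v\|_X^{1/2}}.\tag{4}$$

Its loss is

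$$E_{L;q;r}=\max_{a,b}\big|\hat d_{L;q;r}(x_a,x_b)-\operatorname{dist}_{M;q}(x_a,x_b)\big|.$$

**Theorem 3.** Suppose that $\epsilon\le cr^{-2}$ for a sufficiently small $c$. If $\hat\lambda_0=0$ and $u_0=e_0$, it is enough that $\epsilon\le c$.

(a) For every $q\le r$,

$$E_{L;q;r}\le Cr^4(\tau_{q;r}+\epsilon+\delta).\tag{5}$$

(b) Fix $\kappa>4$ and a natural number $N$. For every $q$ with $\kappa|\hat\lambda_q|<|\hat\lambda_r|$, and in particular for the largest one,

$$E_{L;q;r}\le Cr^4\operatorname{diam}_M^2\Big(\sum_{\ell=r}^\infty\ell^{-N}+\epsilon+\delta\Big).\tag{6}$$

There is no need for $\delta$ to be small or for $r$ to be large. As in the original statement, the constant depends on $M$, so the factor $\operatorname{diam}_M^2$ is kept only for comparison. For a fixed $n$ there are finitely many pairs $(q,r)$. Hence (a) also gives (6) for the printed cutoff $\kappa=2$, with a constant depending on $n$.

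**Corollary 4.** Let $X_1,X_2,\dots$ be equidistributed from a smooth positive density. Let $L_n$ be matrices as in Section 3.3 on the first $n$ points, with $\epsilon_{L_n;r}\to0$ almost surely for each $r$. Then there are integers $r_n\to\infty$ such that $E_{L_n;q;r_n}\to0$ almost surely for each $q$.

The unit circle shows that the condition $\kappa>4$ cannot be relaxed.

**Example 5.** Let $1\le\kappa\le4$ and $N\ge7$, and let $q$ be the largest index with $\kappa|\hat\lambda_q|<|\hat\lambda_r|$. We show that (6) fails on $\mathbb S^1$ for arbitrarily large $r$, however small $\epsilon$ and $\delta$ are required to be in terms of $r$.

Here $e_{2k-1}$ and $e_{2k}$ are multiples of $\sin k\theta$ and $\cos k\theta$, with eigenvalue $-k^2$. Take $r=4m-1$, and let $X$ be the $n$th roots of unity, where $n$ is a multiple of $12m$. The restrictions of $e_0,\dots,e_{r+1}$ to $X$ are orthonormal. Call them $u_0,\dots,u_{r+1}$, complete them to an orthonormal basis, and define $L$ by

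$$\hat\lambda_i=\lambda_i\ \ (i<r),\qquad\hat\lambda_r=\lambda_r-\tfrac1n,\qquad\hat\lambda_i=\lambda_r-1\ \ (i>r).$$

Then $\epsilon=1/n$ and $\delta=\pi/n$. Since $u_0,\dots,u_r$ extend exactly to $e_0,\dots,e_r$, measuring their errors on all of $M$ would give the same $\epsilon$.

Because $\kappa m^2\le4m^2<|\hat\lambda_r|$, the vector $v=\sin m\theta$ is admissible in (4). We have $Lv=-m^2v$ and $v^2=\frac12-\frac12\cos2m\theta$. The projection $\hat P$ annihilates $\cos2m\theta$, which is a multiple of $u_{r+1}$. Thus $\hat\Gamma v=m^2/2$. At the sample points $\theta=\pm\pi/(6m)$ the vector $v$ takes the values $\pm\frac12$, so for this pair

$$\hat d_{L;q;r}\ge\frac{\sqrt2}{m},\qquad\operatorname{dist}_{M;q}\le\operatorname{dist}_M=\frac{\pi}{3m}.$$

Hence $E_{L;q;r}>1/(3m)\ge1/r$ for every such $n$. As $n\to\infty$, the right side of (6) tends to a limit that is $O(r^{5-N})=O(r^{-2})$. This contradicts (6) once $m$ is large. ∎

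For $\kappa<4$, and so for the printed value $2$, the same computation works with $r=4m-2$ and the ordinary Laplacian of the $n$-cycle, scaled by $(n/2\pi)^2$. The example concerns the bound uniform over pairs of sample points. We make no claim about the rate at one fixed pair when $\kappa\le4$.

## 5. Proofs

We write $\tau=\tau_{q;r}$ and assume, as we may, that $\epsilon\le1$.

### 5.1. Derivative bounds

Apply Weyl's law and the Sobolev embedding with $s=m+3d/4$ for $m=0,2$. Since $d\ge1$, every $h\in V_r$ satisfies

$$\|h\|_\infty\le Cr^{3/4}\|h\|_2,\qquad\|h\|_{C^2}\le Cr^{11/4}\|h\|_2,\qquad\|\Delta h\|_2\le Cr^2\|h\|_2.\tag{7}$$

### 5.2. Perturbations

Define linear maps $J:V_r\to\mathbb R^n$, $D:V_r\to V_r$ and $K:\mathbb R^n\to V_r$ by

$$Je_i=u_i,\qquad De_i=\hat\lambda_ie_i,\qquad Kw=\sum_{i=0}^r\langle w,u_i\rangle_X\,e_i.$$

Then $KJ=I$, $JK=\hat P$ and $LJ=JD$. For $h\in V_r$, the Cauchy–Schwarz inequality and (7) give

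$$\|Jh-h\|_X\le\epsilon\sqrt{r+1}\,\|h\|_2,\qquad\|Jh\|_X\le Cr^{3/4}\|h\|_2.\tag{8}$$

The definition of $\epsilon$, together with (7) and Bessel's inequality, gives

$$\|(D-\Delta)h\|_2\le\epsilon\|h\|_2,\qquad\|Dh\|_2\le Cr^2\|h\|_2,\qquad\|Kw\|_2\le C\|w\|_X.\tag{9}$$

The first lemma says that $J$ nearly preserves products.

**Lemma 6.** For $f,g\in V_q$,

$$\|K(Jf\,Jg)-P(fg)\|_2\le C(r^{5/4}\epsilon+\tau)\|f\|_2\|g\|_2.$$

*Proof.* Take $\|f\|_2=\|g\|_2=1$ and put $h=P(fg)$, so that $\|h\|_2\le\|f\|_\infty\le Cr^{3/4}$. On $X$,

$$Jf\,Jg-Jh=(Jf-f)Jg+f(Jg-g)+(h-Jh)+(fg-h).$$

By (7) and (8), each of the first three terms is at most $Cr^{5/4}\epsilon$ in absolute value. The last is at most $\tau$. Now apply $K$, using $KJh=h$ and (9). ∎

It follows that $J$ nearly preserves squared gradients.

**Lemma 7.** If $f\in V_q$, $\|f\|_2=1$ and $v=Jf$, then

$$\|\hat\Gamma v-\Gamma f\|_X\le Cr^4(\epsilon+\tau).$$

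*Proof.* We have $\hat\Gamma v=Jh$ and $P\Gamma f=g$, where

$$h=\tfrac12DK(v^2)-K(v\,JDf),\qquad g=\tfrac12\Delta P(f^2)-P(f\Delta f).$$

Subtracting,

$$h-g=\tfrac12D\big[K(v^2)-P(f^2)\big]-\big[K(v\,JDf)-P(f\,Df)\big]+\tfrac12(D-\Delta)P(f^2)-P\big(f\,(D-\Delta)f\big).$$

Lemma 6 applies to both brackets, since $Df\in V_q$. The last two terms have $L^2$ norm at most $Cr^{3/4}\epsilon$. With (9), this gives $\|h-g\|_2\le Cr^2(r^{5/4}\epsilon+\tau)$.

By (7), $\|g\|_2\le Cr^{11/4}$. Applying (3) to the products $f^2$ and $f\Delta f$ gives $\|g-\Gamma f\|_\infty\le Cr^2\tau$. Therefore, by (8),

$$\begin{aligned}\|Jh-\Gamma f\|_X&\le\|J(h-g)\|_X+\|Jg-g\|_X+\|g-\Gamma f\|_X\\&\le Cr^{11/4}(r^{5/4}\epsilon+\tau)+Cr^{13/4}\epsilon+Cr^2\tau\ \le\ Cr^4(\epsilon+\tau).\qquad∎\end{aligned}$$

### 5.3. Loss

*Proof of Theorem 3.* (a) Put $\eta=r^4(\tau+\epsilon+\delta)$. For a unit vector $f\in\operatorname{span}(e_1,\dots,e_q)$, let $v=Jf$ and

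$$A=\|\nabla f\|_\infty,\qquad B=\|\Gamma f\|_X^{1/2},\qquad\hat A=\|\hat\Gamma v\|_X^{1/2}.$$

By homogeneity, $\operatorname{dist}_{M;q}(x_a,x_b)$ and $\hat d_{L;q;r}(x_a,x_b)$ are the suprema over these same $f$ of $|f(x_a)-f(x_b)|/A$ and $|v(x_a)-v(x_b)|/\hat A$. It suffices to show that the two quotients differ by at most $C\eta$.

We first bound $\hat A$ from below. Since $L$ and $\hat P$ are self-adjoint and $\hat Pu_0=u_0$,

$$\operatorname{vol}_M^{1/2}\hat A^2\ge\langle\hat\Gamma v,u_0\rangle_X=\big\langle\tfrac12\hat\lambda_0v^2-v\,Lv,\ u_0\big\rangle_X.$$

If $\hat\lambda_0=0$ and $u_0=e_0$, the right side equals $e_0\langle v,-Lv\rangle_X\ge e_0(|\lambda_1|-\epsilon)$. In general it differs from $e_0\langle v,-Lv\rangle_X$ by at most $Cr^2\epsilon$, because $\langle v,v\rangle_X=1$ and $\langle Lv,Lv\rangle_X^{1/2}\le Cr^2$. Under either hypothesis on $\epsilon$, we obtain $\hat A\ge c$.

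The function $|\nabla f|$ is Lipschitz with constant $\|\nabla^2f\|_\infty$, so $|A-B|\le Cr^{11/4}\delta$ by (7). Lemma 7 gives $|\hat A^2-B^2|\le C\eta$. Hence

$$|A-\hat A|\le|A-B|+|B^2-\hat A^2|/\hat A\le C\eta.$$

Finally, $|f(x_a)-f(x_b)|\le A\operatorname{diam}_M$, so (8) yields

$$\left|\frac{|v(x_a)-v(x_b)|}{\hat A}-\frac{|f(x_a)-f(x_b)|}{A}\right|\le\frac{2\|v-f\|_X+\operatorname{diam}_M|A-\hat A|}{\hat A}\le C\eta.$$

(b) Fix $\gamma$ with $2<\gamma<\sqrt\kappa$. The hypothesis gives $\kappa(\mu_q^2-\epsilon)<\mu_r^2+\epsilon$. Since $\mu_q\ge\mu_1>0$, this implies $\mu_r\ge\gamma\mu_q$ once $\epsilon\le c$. Lemma 8 of the Appendix then gives $\tau\le Cr^{-N}$, and (6) follows from (5). ∎

The normalization of the eigenvectors plays little part. The proof allows any positive weights of total mass $\operatorname{vol}_M$ in $\langle\cdot,\cdot\rangle_X$, with $L$ self-adjoint for those weights. It also allows orthogonal $u_i$ whose norms lie between two fixed positive constants: one divides the $i$th coefficient of $Kw$ by $\langle u_i,u_i\rangle_X$.

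*Proof of Corollary 4.* For each $r$, the quantity $r^5(\epsilon_{L_n;r}+\delta_n)$ tends to $0$ almost surely. Choose $n_1<n_2<\cdots$, with $n_r>r$, so that with probability at least $1-2^{-r}$ it is at most $1$ for all $n\ge n_r$. Put $r_n=r$ for $n_r\le n<n_{r+1}$. By the Borel–Cantelli lemma, $r_n^4(\epsilon_{L_n;r_n}+\delta_n)\to0$ almost surely. For fixed $q$, Lemma 8 gives $r_n^4\tau_{q;r_n}\to0$. Now apply (5). ∎

## Appendix A: Harmonics

It remains to bound the tail of a product. In a small chart, the Fourier transform of $e_l$ is concentrated near $|\xi|=\mu_l$, and multiplication adds Fourier variables. The following proof makes this precise.

**Lemma 8.** Fix $\gamma>2$ and a natural number $N$. If $\mu_r\ge\gamma\mu_q$, then $\tau_{q;r}\le Cr^{-N}$.

*Proof.* It is enough to show, for every $N$, that

$$|\langle e_ie_j,e_k\rangle|\le C\mu_k^{-N}\qquad(i,j\le q,\ k>r).\tag{10}$$

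Indeed, for unit vectors $f,g\in V_q$ this gives $|\langle fg,e_k\rangle|\le C(q+1)\mu_k^{-N}$. Since $q+1\le k$ and $\|e_k\|_{C^2}\le Ck^{11/4}$, Weyl's law yields $\tau_{q;r}\le C\sum_{k>r}k^{15/4-N/d}$, and $N$ is arbitrary.

Define $\beta>1$ by $2\beta^4=\gamma$. Cover $M$ by finitely many normal coordinate balls, so small that in each the Riemannian length $|\xi|_x$ of the covector $\xi\cdot dx$ lies between $\beta^{-1}|\xi|$ and $\beta|\xi|$. Choose smooth cutoffs $\chi$, one compactly supported in each ball, with $\sum\chi^3=1$. It suffices to bound $\int_M\chi^3e_ie_je_k$ for one of them. For smooth $\phi$ supported in $\operatorname{supp}\chi$, put

$$w_\xi(x)=\exp(-\mathrm i\,x\cdot\xi),\qquad I_l(\phi,\xi)=\int_M\phi\,w_\xi\,e_l.$$

The Cauchy–Schwarz inequality gives $|I_l(\phi,\xi)|\le C\|\phi\|_\infty$.

*One eigenfunction.* With $R=\max(\mu_l,|\xi|)$, we claim that

$$|I_l(\phi,\xi)|\le C(1+R)^{-N}\|\phi\|_{C^{2N}}\qquad\text{if }|\xi|\ge\beta^2\mu_l\text{ or }|\xi|\le\beta^{-2}\mu_l.\tag{11}$$

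We may assume $R\ge1$. The product rule gives $(\Delta+\mu_l^2)(\psi w_\xi)=(\sigma\psi+Q\psi)w_\xi$, where

$$\sigma(x)=\mu_l^2-|\xi|_x^2,\qquad Q\psi=\Delta\psi-2\mathrm i\,\nabla(x\cdot\xi)\cdot\nabla\psi-\mathrm i\,\psi\,\Delta(x\cdot\xi).$$

In both cases of (11) we have $|\sigma|\ge(\beta^{-2}-\beta^{-4})R^2$, while every derivative of $\sigma$ is $O(R^2)$ on $\operatorname{supp}\chi$. So $1/\sigma$ and all its derivatives are $O(R^{-2})$ there. The coefficients of $Q$ and all their derivatives are $O(R)$. Thus the operator $T\phi=-Q(\phi/\sigma)$, which does not enlarge supports, satisfies

$$\|T\phi\|_{C^m}\le C_mR^{-1}\|\phi\|_{C^{m+2}}.$$

Since $(\Delta+\mu_l^2)e_l=0$, Green's formula gives $I_l(\sigma\psi+Q\psi,\xi)=0$. Taking $\psi=\phi/\sigma$, we get $I_l(\phi,\xi)=I_l(T\phi,\xi)$. Iterating $N$ times proves (11).

*Three eigenfunctions.* Write the volume element as $\rho\,dx$. The Euclidean Fourier transform of $\chi e_i$ is then $F_i(\xi)=I_i(\chi/\rho,\xi)$, and Fourier inversion gives

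$$\int_M\chi^3e_ie_je_k=(2\pi)^{-2d}\iint F_i(\xi)F_j(\zeta)\,I_k(\chi,-\xi-\zeta)\,d\xi\,d\zeta.$$

Put $S=\mu_k/(2\beta^2)$, so that $S\ge\beta^2\mu_q\ge\mu_1$. For $N>d$, the first case of (11) and the bound $|F_i|\le C$ give

$$\int_{|\xi|>S}|F_i|\le CS^{d-N},\qquad\int_{\mathbb R^d}|F_i|\le CS^d,$$

and likewise for $F_j$. As $I_k(\chi,\cdot)$ is bounded by $C$, the region where $|\xi|>S$ or $|\zeta|>S$ contributes at most $CS^{2d-N}$. In the remaining region $|\xi+\zeta|\le2S=\beta^{-2}\mu_k$, so the second case of (11) bounds its contribution by $CS^{2d}\mu_k^{-N}$. The total is at most $C\mu_k^{2d-N}$. Since $N$ is arbitrary, (10) follows. ∎
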